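# THE NEARLY INFORMED MONOPOLIST: OPTIMAL EXPERIMENTATION WITHOUT BLACKWELL'S ORDER

Claude

*Autonomous unpublished manuscript*

For most demand processes Blackwell's order does not rank prices, so it cannot tell a learning monopolist which way to experiment. I derive both the direction and the size of optimal experimentation for any smooth demand process, discrete or continuous, when the unknown parameter is confined to a small neighborhood of a regular point. The monopolist moves toward greater Fisher information, by an amount proportional to the annuity value of learning. The neighborhood and the relative error bound are the same for every prior and every discount factor.

## 1. INTRODUCTION

A firm that is unsure of its demand should distort its price in order to learn. Theory says which way only in special cases. Consider a shop whose customers choose according to a logit model with an unknown willingness to pay. Once this parameter can take three values, no price is more informative than any other in the sense of Blackwell (1953), and the standard argument for the direction of experimentation is unavailable.

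Trefler (1993) asked when one action has a larger expected value of information than another, and how learning moves the optimal action. Building on Prescott (1972) and Grossman, Kihlstrom, and Mirman (1977), he studied multinomial, Poisson, and normal outcomes whose means are the product of the action and the parameter. That form makes a larger action statistically sufficient for a smaller one. His method does not extend to general demand curves, and it does not give the size of the distortion.

The main result of this paper is *a formula for optimal experimentation that requires no ordering of experiments*. With a single unknown parameter it reads

$$a(\mu)-a^{NL}(\mu)=\Pi(\mu)\left[H^{-1}\nabla\log J(x_0)+O(\sqrt\eta)\right].$$

The left side is the optimal action less the myopic action at the prior $\mu$. On the right, $\Pi$ is the annuity value of learning, $H$ is the curvature of profit, $J$ is Fisher information, $x_0$ is the full-information action at a reference parameter, and $\eta$ bounds the distance of the unknown parameter from that reference. A version holds with several parameters. I assume a smooth model and a regular reference point. Regularity means that the static optimum is interior and nondegenerate, that every parameter affects it, and that Fisher information there is nonsingular.

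The formula is local in the parameter, but it is *uniform in the prior and in the discount factor*. It covers a firm patient enough to learn almost everything, for which learning is not a small perturbation of a static problem. Because the error is relative, the formula gives the exact sign of experimentation wherever its leading term is nonzero.

Three consequences follow. First, in the same neighborhood the lifetime gain from optimal experimentation over passive learning is at most a constant times the prior variance, however patient the firm. Second, if a scalar parameter is identified at every action, the formula becomes exact along almost every optimal path, starting from a prior density of any width that is bounded above and away from zero. Third, for a nearly informed monopolist learning about willingness to pay, the direction of experimentation is determined by the rate of cost pass-through. With Poisson sales the critical rate is two-thirds.

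This paper is related to several literatures. Mirman, Samuelson, and Urbano (1993) and Creane (1994) allowed general noise with two periods and two states. Krishnamurthy (2019) used Lehmann's (1988) order to bound infinite-horizon policies with two states. The closest antecedents of the formula are the two-state Brownian models of Keller and Rady (1999) and Moscarini and Smith (2001). There the value of information is exactly proportional to signal precision, and I borrow from them the idea of eliminating it by means of the Bellman equation. Araman and Caldentey (2021) obtained such a model as a limit of weak experiments on two states.

Fisher information is the classical criterion of local experimental design (Chernoff 1953). Cosimano (2008) approximated optimal experimentation by perturbation. Cohen and Treetanthiploet (2022) proved small-variance approximations to the value of bandits with finite-dimensional beliefs and a fixed discount factor. Broder and Rusmevichientong (2012) showed that greedy pricing has logarithmic regret when all prices are informative. The results here concern the exactly optimal action in discrete time, with any number of states and with constants that do not deteriorate as the firm becomes patient.

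Section 2 states the problem. Section 3 characterizes the expected value of information, and Section 4 the direction and size of experimentation. Section 5 treats the monopolist. The theorems are proved in the Appendix.

## 2. THE DECISION PROBLEM

Actions $x$ lie in a compact convex set $X\subset\mathbb R^n$. The unknown parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^k$. An action yields the expected reward $u(x,\theta)$ and an observation $y$ in a Euclidean space. Given the action and the parameter, $y$ is independent of the past and has a positive density $f(y|x,\theta)$ with respect to a fixed $\sigma$-finite measure, which may be counting measure. Beliefs follow Bayes' rule, and rewards are discounted by $\delta\in(0,1)$.

Fix a reference point $\theta_0$ in the interior of $\Theta$. The Fisher information of action $x$ is the $k\times k$ matrix

$$J(x)=\int \partial_\theta\log f\,(\partial_\theta\log f)^\top f\,dy\qquad\text{evaluated at }\theta_0 .$$

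I maintain three assumptions.

(i) The functions $u$ and $\log f(y|\cdot,\cdot)$ are six times continuously differentiable. The partial derivatives of $\log f$ of orders one through six are bounded in absolute value by a function $M(y)\ge1$, where $\sup_{x,\theta}\int e^{\gamma M}f\,dy<\infty$ for some $\gamma>0$.

(ii) The function $u(\cdot,\theta_0)$ has a unique maximizer $x_0$. It is interior, and $H=-u_{xx}(x_0,\theta_0)$ is positive definite.

(iii) The matrix $B=u_{x\theta}(x_0,\theta_0)$ has rank $k$, and $J(x_0)$ is positive definite.

Assumption (i) admits multinomial, Poisson, and normal outcomes whose parameters are arbitrary smooth functions of $(x,\theta)$, provided that probabilities, intensities, and variances are positive. No monotone likelihood ratio is required.

Write $u(x,\mu)=\int u(x,\theta)\mu(d\theta)$ and $u^*(\mu)=\max_xu(x,\mu)$. Let $a^{NL}(\mu)$ be a maximizer, the *nonlearning* action. By Blackwell (1965) and Maitra (1968), the value function is the unique bounded continuous solution of

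$$V(\mu)=\max_{x\in X}\{u(x,\mu)+\delta\,\mathbf E[V(\tilde\mu)\mid\mu,x]\},\tag{1}$$

where $\tilde\mu$ is the posterior, and a measurable selection of maximizers is an optimal plan. Let $a(\mu)$ be any maximizer in (1).

Let $\sigma^2(\mu)$ be the trace of the covariance matrix of $\mu$. Let $\mathcal N_\eta$ be the set of priors with $\sigma^2(\mu)>0$ that are supported within distance $\eta$ of $\theta_0$. These priors need not have densities and may put arbitrarily little weight on some states.

In Theorems 1 to 3, "small $\eta$" means $\eta\le\eta_0$. *The threshold $\eta_0>0$, the constant $C$, and the constants implicit in $O(\cdot)$ depend only on $(u,f,X,\Theta,\theta_0)$.* They do not depend on $\eta$, $\mu$, or $\delta$.

## 3. THE EXPECTED VALUE OF INFORMATION

As in Trefler (1993), the expected value of information is

$$I(x;\mu)=\mathbf E[V(\tilde\mu)\mid\mu,x]-V(\mu).$$

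DEFINITION. *The learning premium is $\Pi(\mu)=(1-\delta)V(\mu)-u^*(\mu)$.*

This is the amount per period that the decision maker would pay to keep the ability to learn.

THEOREM 1 (Value of Information). *Let $\eta$ be small, $\mu\in\mathcal N_\eta$, and $\delta\in(0,1)$. Then*

$$C^{-1}\delta\sigma^4(\mu)\le\Pi(\mu)\le C\delta\sigma^2(\mu).$$

*There is a positive semidefinite matrix $\Omega=\Omega(\mu,\delta)$ such that $\bar J(x)=\operatorname{tr}(J(x)\Omega)$ satisfies $\bar J(x_0)=1$ and*

$$\delta I(x;\mu)=\Pi(\mu)\,[\bar J(x)+O(\eta)]\qquad\text{uniformly in }x\in X.$$

*If $k=1$, then $\bar J(x)=J(x)/J(x_0)$.*

Hence, if $J(x)-J(x')$ is positive definite, there is an $\eta$ such that $I(x;\mu)>I(x';\mu)$ for all $\mu\in\mathcal N_\eta$ and all $\delta$.

The difficulty is that an observation changes every later action, and hence every later experiment. These feedbacks accumulate over an unbounded horizon, and with discrete outcomes nothing obviously smooths them. The proof therefore uses an auxiliary process. In it the decision maker occasionally loses her observation and, more rarely, receives a precise normal signal that restores the lost Fisher information. These events have probability proportional to her current variance. They are frequent enough to control the derivatives of her payoff, yet rare enough that a corrected version of this payoff nearly solves (1).

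## 4. DIRECTION AND SIZE OF EXPERIMENTATION

Theorem 1 does not by itself locate the optimum. An error of order $\eta\Pi$ in the objective could move its maximizer by $\sqrt{\eta\Pi}$, which is much larger than $\Pi$. The convexity of $V$ rules this out.

THEOREM 2 (Experimentation). *Let $\eta$ be small, $\mu\in\mathcal N_\eta$, and $\delta\in(0,1)$. With $\bar J$ as in Theorem 1, every optimal action satisfies*

$$a(\mu)-a^{NL}(\mu)=\Pi(\mu)\,[H^{-1}\nabla\bar J(x_0)+O(\sqrt\eta)].\tag{2}$$

COROLLARY 1. *Let $k=1$, and suppose the $i$th component of $H^{-1}\nabla J(x_0)$ is nonzero. There is an $\eta>0$ such that $a_i(\mu)-a_i^{NL}(\mu)$ has strictly the sign of that component for all $\mu\in\mathcal N_\eta$ and all $\delta\in(0,1)$.*

PROOF. Here $\nabla\bar J(x_0)=\nabla J(x_0)/J(x_0)$, and $\Pi>0$ by Theorem 1. □

Uniformity in $\delta$ makes it possible to study a very patient firm. Let $V^{NL}(\mu)$ be the value of updating beliefs but always taking the nonlearning action. Let $a^*(\theta)$ be the full-information action.

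THEOREM 3 (Patience). *Let $\eta$ be small and $\mu\in\mathcal N_\eta$. For every $\delta$,*

$$0\le V(\mu)-V^{NL}(\mu)\le C\sigma^2(\mu).$$

*If $n=k=1$, every limit point of $a(\mu)-a^{NL}(\mu)$ as $\delta\to1$ is of the form*

$$\tfrac12\operatorname{Var}_\mu(a^*(\theta))\left[\frac{J'(x_0)}{J(x_0)}+O(\sqrt\eta)\right].$$

The first bound concerns total discounted profit, yet it contains no factor $1/(1-\delta)$. The second expression can be computed without solving a dynamic program.

Some limit on uncertainty is necessary. Suppose $y$ is bivariate normal with mean $(\cos x\theta,\sin x\theta)$ and identity covariance, so that $J(x)=x^2$ at every $\theta$. With two states one unit apart, the distance between the means is $2|\sin(x/2)|$. On $(\pi,2\pi)$ the smaller action is then the sufficient one, although its Fisher information is lower. Learning, however, eventually makes uncertainty small.

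THEOREM 4 (Long Run). *Fix $\delta$. Let $\Theta$ be an interval of any length, and let the initial prior have a density bounded above and away from zero. Suppose that $\theta_0$ is the true parameter, and that $f(\cdot|x,\theta)$ and $f(\cdot|x,\theta_0)$ are different distributions for all $x\in X$ and $\theta\ne\theta_0$. Then with probability one the posteriors $\mu_t$ along an optimal path satisfy*

$$\frac{a(\mu_t)-a^{NL}(\mu_t)}{\Pi(\mu_t)}\longrightarrow H^{-1}\nabla\log J(x_0).$$

## 5. THE NEARLY INFORMED MONOPOLIST

Throughout this section (i) to (iii) hold and $\eta$ is small. Demand and its derivatives are evaluated at $(x_0,\theta_0)$.

*Skimming versus Penetration.* Let mean demand at price $p$ be $d(p-\theta)$, so that $\theta$ shifts willingness to pay. Let marginal cost be constant. The rate at which an informed monopolist passes cost into price is

$$\rho=\frac{1}{2-dd''/(d')^2}.$$

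Then $H=-d'/\rho$, and the rank condition in (iii) says that $\rho\ne1$.

In each of the four markets below, $J$ is proportional to $(d')^2/v(d)$. Let $\chi=d\,v'(d)/v(d)$ be the elasticity of $v$. Since $J'/J=(d'/d)(4-2/\rho-\chi)$, equation (2) becomes

$$p(\mu)-p^{NL}(\mu)=\frac{\Pi(\mu)}{d}\,[\,2-(4-\chi)\rho+O(\sqrt\eta)\,].\tag{3}$$

| Sales process | $v(d)$ | Critical pass-through |
|---|---|---|
| Additive noise | $1$ | $1/2$ |
| Reservation price (one customer) | $d(1-d)$ | $2(1-d)/(3-2d)$ |
| Posted price (Poisson) | $d$ | $2/3$ |
| Multiplicative noise | $d^2$ | $1$ |

The monopolist prices above the myopic level when pass-through is below the critical rate, and below that level when pass-through exceeds it. Equation (3) weighs two forces discussed by Trefler (1993) and Creane (1994): a price change alters both the separation of the mean demands and the noise around them.

*Example 1.* With one logit customer per period, $\rho=1-d$, and the leading term in brackets in (3) is $2d-1$. The shop discounts if fewer than half of its customers buy, and raises its price if more than half do. Sufficiency cannot give this result. It would make the purchase probability at one price an affine function of that at another. Under the logit the relation is strictly concave or strictly convex, so it cannot be affine on three states.

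*Several Products.* The matrix $H^{-1}$ carries experimentation from one product to the others.

*Example 2.* A customer buys product $i$ with probability $d_i=e^{q_i-p_i}/(1+\sum_je^{q_j-p_j})$. Marginal costs $c_i$ are constant. Only the quality $\theta=q_1$ of a new product is unknown. Since $\partial u/\partial p_i=d_i(1-p_i+c_i+u)$, we have $H=\operatorname{diag}(d_i)$ and $B_i=d_id_1$. Also $J=d_1(1-d_1)$. Therefore

$$H^{-1}\nabla\log J=(1-2d_1)\left(-\frac1{d_1},\frac1{1-d_1},\dots,\frac1{1-d_1}\right).$$

A new product bought by a minority of customers is discounted. Every established product is marked up, to leading order by the same amount.

*Example 3.* Let $y_1$ and $y_2$ be independent and Poisson with means $x_1\theta$ and $x_2$. Take $\theta_0=1$, $X=[\frac12,2]^2$, and

$$u=x_1\theta+x_2-(x_1^2+x_1x_2+x_2^2)/3.$$

Then $x_0=(1,1)$, $J=x_1$, and $H^{-1}\nabla\log J=(2,-1)$. The second action falls, even though larger actions are sufficient for smaller ones. Thus the componentwise statement of Trefler's Theorem 4 needs qualification. His proof shows that the optimal action cannot lie below the nonlearning action in the vector order. Equation (2) gives the movement of each component.

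*More than Two States.* For $y=x\theta+\varepsilon$ with two states and a monotone likelihood ratio, Trefler showed that moving $x$ away from zero is more informative. He left the case of more states open. Here $J(x)$ is proportional to $x^2$. By Corollary 1, the nearly informed monopolist experiments away from zero with any number of states and any noise satisfying (i).

Sufficiency itself can fail for location families (Stone 1961, Lehmann 1988), and it can fail on arbitrarily short intervals. Let $\varepsilon$ have the log-concave density $h\propto e^{-\varepsilon^4}$, with characteristic function $\hat h$. Since $\int s^2\hat h(s)\,ds=-2\pi h''(0)=0$, the entire function $\hat h$ has a real zero $s_0\neq0$. For $0<x'<x$ close to $x$, the point $s_1=s_0x/x'$ is not a zero.

If $x$ were sufficient for $x'$ on an interval of states, applying the garbling to $e^{is_1y}$ would give a bounded $g$ with $(g*h)(t)=\hat h(s_1)e^{is_0t}$ on an interval. By analyticity this would hold for all $t$. Multiply by $e^{-is_0t}$ and average over a long interval. The left side tends to zero because $\hat h(s_0)=0$, which is a contradiction.

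## 6. CONCLUSIONS

A nearly informed firm need not be able to rank its experiments in order to know how to experiment. Near a regular point, the value of information is approximately proportional to Fisher information, and the optimal distortion is given by (2), whatever the prior and the discount factor. For a monopolist learning about willingness to pay, this ties the choice between skimming and penetration to pass-through and to the way noise varies with sales.

The results do not cover corner solutions, parameters that leave the static optimum unchanged, or singular Fisher information. In particular, they exclude a single-product firm that knows neither the level nor the slope of its demand, and so can learn both only by varying its price.

## APPENDIX

*Notation.* Set $\theta_0=0$ and $J_0=J(x_0)$, and fix $\mu\in\mathcal N_\eta$. Positive constants $c$ and $C$ depend only on the primitives and may change from line to line.

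Let $\mathcal G$ be the space of $C^1$ functions on $\{|\theta|\le\eta\}$ that vanish at $0$, with norm $\|g\|=\max|\nabla g|$. Then

$$|g|\le\eta\|g\|,\qquad\|gh\|\le2\eta\|g\|\|h\|.$$

Call $g$ *straight* if $g(\theta)=v\cdot\theta$.

A point $\psi\in\mathcal G$ represents the measure $e^\psi\mu$, with mass $m(\psi)$ and normalization $\mu_\psi$. Let $\Sigma(\psi)$ be the covariance matrix of $\mu_\psi$, and put

$$\sigma^2=\operatorname{tr}\Sigma\le\eta^2,\qquad b=a^{NL}(\mu_\psi),\qquad w=m\sigma^4 .$$

Write $V(\psi)=mV(\mu_\psi)$, and define $u(x,\psi)$ and $u^*(\psi)$ in the same way.

Let $\ell=\log f(y|x,\cdot)-\log f(y|x,0)\in\mathcal G$, and let $E_x$ denote expectation under $f(\cdot|x,0)$. Equation (1) becomes $V=TV$, where

$$P_xF(\psi)=E_xF(\psi+\ell),\qquad TF=\max_x\{u(x,\cdot)+\delta P_xF\}.$$

Let $z=\partial_\theta\log f(y|x,0)$ and $s=\partial_x\log f(y|x,0)$, taking the coordinates of $x$ one at a time. Assumption (i) gives

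$$\|\ell-z\cdot\theta\|+\|\partial_x\ell-\partial_xz\cdot\theta\|\le C\eta M,\qquad E_xs=0,\qquad E_x(sz+\partial_xz)=0.\tag{4}$$

The last identity is the derivative of $E_xz=0$. I write $\omega(\varphi)$ for a bound of the form $(1+\|\varphi\|)^Ce^{\sqrt\eta\|\varphi\|}$. By (i), $E_x[M^C\omega(\ell)]$ is bounded uniformly in $x$ and small $\eta$.

Let $D_g$ be the derivative in direction $g\in\mathcal G$, and put

$$\Delta_{g,h}=D_gD_h-D_{gh}.$$

When directions are omitted, they are arbitrary directions of norm at most one. For fixed $x$ these operators commute with $P_x$. Call $F$ *linear* if $F(\psi)=\Lambda(e^\psi)$ for a bounded linear functional $\Lambda$ on $C^1$. Linear functions are fixed by $P_x$ and annihilated by $\Delta$.

LEMMA 1. *For small $\eta$ the following hold at every $\psi$.*

(a) *$|b-x_0|\le C\eta$. For $b+\xi\in X$, the difference $u(b+\xi,\mu_\psi)-u^*(\mu_\psi)$ is at most $-c|\xi|^2$ and equals $-\frac12\xi^\top H\xi+O((\eta+|\xi|)|\xi|^2)$.*

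(b) *$|Db|\le C\sigma^2$, and $|D^jb|\le C\eta\sigma^2$ for $2\le j\le4$. Also $|D^j\sigma^2|\le C\eta\sigma^2$ and $|D^jm|\le C\eta m$ for $1\le j\le4$.*

(c) *$|\Delta u^*|\le Cw$ and $|D\Delta u^*|+|D^2\Delta u^*|\le C\eta w$. With $N=B^\top H^{-1}B$,*

$$\Delta_{\theta_i,\theta_j}u^*=m(\Sigma N\Sigma)_{ij}+O(\eta w).$$

(d) *$P_b(m\sigma^2)\le m\sigma^2-cw$.*

PROOF. Part (a) follows from (ii), because $u(\cdot,\mu_\psi)$ is within $O(\eta)$ of $u(\cdot,\theta_0)$ in $C^3$.

Derivatives with respect to $\psi$ of means and covariances under $\mu_\psi$ are joint cumulants. A joint cumulant of $j\ge2$ functions with bounded Lipschitz constants is a sum of products of central moments, so it is $O(\eta^{j-2}\sigma^2)$. This gives the bounds for $\sigma^2$, and those for $m$ are immediate. Now differentiate $\int u_x(b,\theta)\,d\mu_\psi=0$. The first derivative of $b$ is $O(\sigma^2)$. Each term in a higher derivative contains either a cumulant of order at least three or two factors of order $\sigma^2$. This proves (b).

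The envelope theorem gives $D_hu^*=\int u(b,\theta)he^\psi d\mu$. Hence

$$\Delta_{g,h}u^*=m\operatorname{Cov}(u_x,g)^\top\Big(-\!\int u_{xx}\,d\mu_\psi\Big)^{-1}\operatorname{Cov}(u_x,h),$$

evaluated at $x=b$. The cumulant bounds and $\operatorname{Cov}(u_x,\theta)=B\Sigma+O(\eta\sigma^2)$ yield (c).

For (d), let $\hat\theta$ be the posterior mean after action $b$. By the law of total variance, $m\sigma^2-P_b(m\sigma^2)=m\operatorname{tr}\operatorname{Var}(\hat\theta)$. The map $\theta\mapsto\mathbf E[z|\theta]$ has derivative $J_0+O(\eta)$. Therefore

$$\operatorname{Cov}(\hat\theta,z)=\operatorname{Cov}(\theta,z)=\Sigma J_0+O(\eta\sigma^2),$$

which has norm at least $c\sigma^2$. Since $\mathbf E|z|^2\le C$, the Cauchy–Schwarz inequality gives (d). □

*The Auxiliary Process.* The construction is in the spirit of the vanishing viscosity method. Constants $A,\tau\ge1$ are chosen below. With $\zeta\sim N(0,\tau J_0)$, define

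$$GF(\psi)=\mathbf EF\big(\psi+\zeta\cdot\theta-\tfrac12\tau\theta^\top J_0\theta\big).$$

This is Bayesian updating on a normal signal with information $\tau J_0$. Put $\lambda=A\sigma^2$, take $\eta$ so small that $\lambda\tau\le\frac12$, and define

$$\mathcal PF=(1-\lambda\tau)P_bF+\lambda GF+\lambda(\tau-1)F.$$

Here $b$ and $\lambda$ are evaluated at the current $\psi$. The operator $\mathcal P$ is positive and fixes linear functions.

Let $S_0=0$ and $S_{t+1}=w+\delta\mathcal PS_t$. Since $G(m\sigma^2)\le m\sigma^2$, Lemma 1(d) and induction give

$$w\le S_t\le C_0m\sigma^2\quad(t\ge1),\qquad\text{and hence}\qquad\sigma^2S_t\le C_0w.\tag{5}$$

The constant $C_0$ does not depend on $A$ or $\tau$.

LEMMA 2. *There are constants $A,\tau,L$ such that the following holds for small $\eta$. Let $\mathcal E$ stand either for the identity, of order $r=0$, or for $\Delta$, of order $r=2$. Suppose that the functions $Z_t$ are $C^{r+2}$ and satisfy*

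$$|\mathcal EZ_t|\le\beta w,\qquad|D\mathcal EZ_t|,\ |D^2\mathcal EZ_t|\le\beta\eta w.$$

*Let $F_0=0$ and $F_{t+1}=Z_t+\delta\mathcal PF_t$. Then each $F_t$ is $C^{r+2}$, and*

$$|\mathcal EF_t|\le2\beta S_t,\qquad|D\mathcal EF_t|,\ |D^2\mathcal EF_t|\le L\beta\eta S_t.$$

PROOF. Normalize $\beta=1$. I argue by induction on $t$, for both values of $r$ and all admissible sequences at once. The induction also carries the sharper bound

$$|D_{v\cdot\theta}D\mathcal EF_t|\le L_*\eta S_t\qquad(|v|\le1),\tag{6}$$

where $1\le L_*\le L$. The number $\eta$ is chosen last, so I may assume $L\eta\le1$. The cases $t=0$ and $t=1$ are immediate. Suppose the claims hold at $t$.

*Step 1: local bounds.* By Lemma 1(b), $S_t$ is itself generated by an admissible sequence with $r=0$ and $\beta=C$. Thus $|DS_t|\le CL\eta S_t$, and

$$e^{-CL\eta\|\varphi\|}\le S_t(\psi+\varphi)/S_t(\psi)\le e^{CL\eta\|\varphi\|}.\tag{7}$$

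Fix $\psi$ and write $S=S_t(\psi)$. If $r=0$, let $F=F_t$. If $r=2$, let $F$ be $F_t$ minus its tangent linear function at $\psi$. That function is defined by $\Lambda(e^\psi(\alpha+g))=\alpha F_t(\psi)+D_gF_t(\psi)$ for $\alpha\in\mathbb R$ and $g\in\mathcal G$. The subtraction changes neither $\Delta F_t$ nor $\Delta\mathcal PF_t$.

At every point $\psi+\varphi$,

$$\begin{aligned}|D^jF|&\le CS\omega(\varphi)\quad(0\le j\le r+2),\\ |D^{r+1}F|&\le CL\eta S\omega(\varphi),\\ |D_{v\cdot\theta}D^{r+1}F|&\le CL_*\eta S\omega(\varphi).\end{aligned}\tag{8}$$

For $r=0$ this is the induction hypothesis combined with (7). For $r=2$, both $F$ and $DF$ vanish at $\psi$, and $D_\varphi D_gF=\Delta_{\varphi,g}F+D_{\varphi g}F$. Gronwall's inequality along the segment from $\psi$ gives

$$|DF(\psi+\varphi)|\le2S\|\varphi\|e^{(CL+2)\eta\|\varphi\|}.$$

Integration bounds $F$. The remaining bounds follow by differentiating $D_gD_hF=\Delta_{g,h}F+D_{gh}F$ and using $\|gh\|\le2\eta$.

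Together with (i), these bounds justify differentiation under the expectations below. They also show that $F_{t+1}$ is $C^{r+2}$.

*Step 2: changing the action.* For $\Phi=D^jF$ with $j\le r+1$,

$$\partial_xP_x\Phi(\psi)=E_x[s\,\Phi(\psi+\ell)+D_{\partial_x\ell}\Phi(\psi+\ell)].$$

I claim that

$$|\partial_xP_xD^jF(\psi)|\le\begin{cases}CL_*\eta S,&j=r\text{ or }j=r+1,\\ CL\eta S,&j=1\text{ and }r=2.\end{cases}\tag{9}$$

For $j=r+1$, subtract $s\Phi(\psi)$, which has mean zero. What remains consists of first derivatives of $\Phi$ in the directions $\ell$ and $\partial_x\ell$. By (4) these directions are straight up to $O(\eta M)$, so (8) gives the bound.

In the other cases subtract also $D_{s\ell+\partial_x\ell}\Phi(\psi)$, whose mean is $O(\eta S)$ by (4) and (8). By Taylor's theorem, what remains consists of second derivatives of $\Phi$ with one direction equal to $\ell$. Again (4) and (8) give the bound.

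*Step 3: differentiating $\mathcal P$.* Let $\mathcal D$ be one of $\mathcal E$, $D\mathcal E$, and $D^2\mathcal E$, and let $j$ be its order. The chain rule expresses $\mathcal D\mathcal PF-\mathcal P\mathcal DF$ as a bounded number of terms, in each of which a derivative falls on $b$ or $\lambda$.

The principal terms have the form

$$(1-\lambda\tau)\,Db\cdot\partial_xP_xD^{j-1}F\big|_{x=b}.$$

They are controlled by (9) and $|Db|\le C\sigma^2$.

Every other term contains a derivative of $\lambda$, a higher derivative of $b$, a product of derivatives of $b$, or the short direction $gh$. By Lemma 1(b), each therefore carries a factor of order $\eta\sigma^2$. That factor multiplies an expectation involving derivatives of $F$ of order at most $r+2$, which is of order $S$ by (8). Hence, at $\psi$,

$$|\mathcal D\mathcal PF-\mathcal P\mathcal DF|\le\begin{cases}(C_1L_*+C')\,\eta\sigma^2S,&\mathcal D=D\mathcal E\text{ or }D^2\mathcal E,\\ (C_1L+C')\,\eta\sigma^2S,&\mathcal D=\mathcal E.\end{cases}\tag{10}$$

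Here $C_1\ge1$ depends only on the primitives, while $C'$ depends also on $A$ and $\tau$.

Set $L_*=\max(1,C')$ and $L=(1+2C_0C_1)L_*$. The ratio $L/L_*$ does not depend on $A$ or $\tau$. By (5) and (10), for small $\eta$,

$$|\mathcal EF_{t+1}|\le w+2\delta\mathcal PS_t+2C_0C_1L\eta w\le2S_{t+1}.$$

For $\mathcal D=D\mathcal E$ or $D^2\mathcal E$,

$$|\mathcal DF_{t+1}|\le\eta w+L\eta\delta\mathcal PS_t+2C_0C_1L_*\eta w\le L\eta S_{t+1}.$$

*Step 4: straight directions.* It remains to establish (6) at $t+1$. Let $\Phi=D\mathcal EF_t$. Integration by parts against the normal density gives

$$GD_{v\cdot\theta}\Phi(\psi)=\mathbf E\Big[v^\top(\tau J_0)^{-1}\zeta\;\Phi\big(\psi+\zeta\cdot\theta-\tfrac12\tau\theta^\top J_0\theta\big)\Big].$$

Use $|\Phi|\le L\eta S_t$ and (7). For small $\eta$ the right side is at most $C_2\tau^{-1/2}L_*\eta S$ in absolute value, with $C_2$ independent of $A$ and $\tau$. Also $GS_t(\psi)\ge S/2$.

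Choose $\tau=\max(1,16C_2^2)$ and $A=8C_1$. Then $|GD_{v\cdot\theta}\Phi|\le L_*\eta(GS_t-S/4)$. Applying (6) to the other two parts of $\mathcal P$ gives

$$|\mathcal PD_{v\cdot\theta}\Phi|\le L_*\eta\,\mathcal PS_t-2C_1L_*\eta\sigma^2S.$$

The negative term offsets the error in (10). Therefore

$$|D_{v\cdot\theta}D\mathcal EF_{t+1}|\le\eta w+L_*\eta\delta\mathcal PS_t\le L_*\eta S_{t+1}.\qquad\square$$

From now on $A$, $\tau$, and $L$ are absorbed into $C$. Starting from $U_0=R_0=0$, define

$$U_{t+1}=u^*+\delta\mathcal PU_t,\qquad p_t=\frac\delta m\,\partial_xP_xU_t\Big|_{x=b},\qquad R_{t+1}=\frac m2\,p_t^\top H^{-1}p_t+\delta\mathcal PR_t.$$

By Lemma 1(c), Lemma 2 applies to $U_t$ with $r=2$. Taylor's theorem and (8) give

$$U_t(\psi+\varphi)=(\text{tangent linear function})+\tfrac12\Delta_{\varphi,\varphi}U_t(\psi)+O(\eta S_t(\psi)\omega(\varphi)).\tag{11}$$

The operator $\partial_xP_x$ annihilates linear functions. Thus (5), (8), (9), and Lemma 1(b) give $|p_t|\le C\sigma^2$ and $|Dp_t|+|D^2p_t|\le C\eta\sigma^2$. Lemma 2 with $r=0$ now yields

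$$|R_t|\le CS_t,\qquad|DR_t|+|DS_t|\le C\eta S_t.\tag{12}$$

LEMMA 3. *Let $V_t=T^t0$, and let $V_t^{NL}$ be the $t$-period value of the nonlearning plan. For small $\eta$ and all $t$,*

$$|V_t-U_t-R_t|\le C\eta S_t,\qquad|V_t^{NL}-U_t|\le C\eta S_t.$$

PROOF. Let $K_t$ be the matrix with entries $\Delta_{\theta_i,\theta_j}U_t$. By (4) and (11),

$$P_xU_t-U_t=\tfrac12\operatorname{tr}(J(x)K_t)+O(\eta S_t),\qquad GU_t-U_t=\tfrac\tau2\operatorname{tr}(J_0K_t)+O(\eta S_t).$$

If $\Phi$ is $R_t$ or $S_t$, then $P_x\Phi-\Phi$, $G\Phi-\Phi$, and $\partial_xP_x\Phi$ are all $O(\eta S_t)$, by (7) and (12).

Put $F=U_t+R_t+\kappa S_t$ with $|\kappa|\le1$. Since $J(b)=J_0+O(\eta)$, the trace terms cancel in

$$\mathcal PF-P_bF=\lambda[(GF-F)-\tau(P_bF-F)]=O(\eta\sigma^2S_t)=O(\eta w).\tag{13}$$

By (8), $\partial_x^2P_xU_t=O(S_t)$ on $X$. So for $x=b+\xi$,

$$u(x,\psi)+\delta P_xF=u^*+\delta P_bF+m\big[u(x,\mu_\psi)-u^*(\mu_\psi)+p_t\cdot\xi+O(\sigma^2|\xi|^2+\eta\sigma^2|\xi|)\big].$$

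The bracket vanishes at $\xi=0$. By Lemma 1(a) it is negative unless $|\xi|\le C\sigma^2$, and on that set it equals $-\frac12\xi^\top H\xi+p_t\cdot\xi+O(\eta\sigma^4)$. Its maximum is therefore $\frac12p_t^\top H^{-1}p_t+O(\eta\sigma^4)$. Combining this with (13),

$$|TF-U_{t+1}-R_{t+1}-\kappa\delta\mathcal PS_t|\le C_3\eta w,$$

where $C_3$ does not depend on $\kappa$.

Take $\kappa=\pm C_3\eta$. The monotonicity of $T$ and induction give the first claim. For the second, omit $R_t$ and use (13) in the same way with the monotone operator $F\mapsto u^*+\delta P_bF$. □

PROOF OF THEOREM 1 (*Value of Information*). Choose $t\ge1$ so large that $|V-V_t|\le\eta w(0)m$ everywhere. This is possible because rewards are bounded and $w(0)>0$. Put $S=S_t(0)$, $K=K_t(0)$, and $Q(g,h)=\Delta_{g,h}U_t(0)$.

By (12), $R_t(\varphi)=R_t(0)m(\varphi)+O(\eta S\omega(\varphi))$, and $m$ is linear. Lemma 3 and (11) thus provide a linear functional $\Lambda$ such that

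$$V(\varphi)=\Lambda(e^\varphi)+\tfrac12Q(\varphi,\varphi)+O(\eta S\omega(\varphi))\qquad\text{for all }\varphi\in\mathcal G.\tag{14}$$

Hence

$$I(x;\mu)=P_xV(0)-V(0)=\tfrac12\operatorname{tr}(J(x)K)+O(\eta S).$$

Define $K^\circ_0=0$ and $K^\circ_{i+1}=m\Sigma N\Sigma+\delta\mathcal PK^\circ_i$, and let $K^\circ=K^\circ_t(0)$. Lemma 1(c), (5), and (10) give $K=K^\circ+O(\eta S)$ by induction. By (iii), $N$ is positive definite. So $K^\circ$ is positive semidefinite, and $cS\le\operatorname{tr}(J_0K^\circ)\le CS$.

Equation (1) says that

$$\Pi=\max_x\{u(x,\mu)-u^*(\mu)+\delta I(x;\mu)\}.$$

At $x=b$ the maximand is $\frac\delta2\operatorname{tr}(J_0K^\circ)+O(\eta\delta S)$. Moving to $b+\xi$ adds at most $-c|\xi|^2+C\delta S(|\xi|+\eta)$. Since $S\le C\eta^2$, it follows that

$$\Pi=\tfrac\delta2\operatorname{tr}(J_0K^\circ)+O(\eta\delta S),\qquad|a(\mu)-x_0|\le C\eta.\tag{15}$$

Thus $c\delta S\le\Pi\le C\delta S$. The theorem follows from (5), with $\Omega=K^\circ/\operatorname{tr}(J_0K^\circ)$. □

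PROOF OF THEOREM 2 (*Experimentation*). I use supporting payoffs, as in Benveniste and Scheinkman (1979), so that $V$ need not be differentiable.

Let $a=a(\mu)$. Let $W_y(\theta)$ be the expected discounted reward in state $\theta$ from the optimal plan that starts at the posterior following $(a,y)$. It is bounded and jointly measurable. That plan is feasible at any belief, so

$$V(\varphi)\ge\int W_ye^\varphi d\mu\qquad\text{for all }\varphi,$$

with equality when $\varphi$ is the log likelihood ratio $\ell$ of $(a,y)$. Consequently the smooth function

$$\Gamma(x)=u(x,\mu)+\delta E_x\int W_ye^\ell d\mu$$

is at most $V(\mu)$, with equality at $a$. By (15), $a$ is interior, so $\nabla\Gamma(a)=0$. With $g=\partial_x\ell$,

$$\partial_x\Gamma(a)=u_x(a,\mu)+\delta E_a\Big[sV(\ell)+\int W_ye^\ell g\,d\mu\Big].\tag{16}$$

Put $\alpha=\pm\sqrt\eta/M(y)$ and $\varphi=\ell+\log(1+\alpha g)$. Then $\|\alpha g\|\le C\sqrt\eta$ and $\|\varphi-\ell-\alpha g\|\le C\eta^2$. The supporting inequality and (14) give

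$$\alpha\int W_ye^\ell g\,d\mu\le V(\varphi)-V(\ell)=\alpha\Lambda(e^\ell g)+\alpha Q(\ell,g)+O(\eta S\omega(\ell)).$$

Using both signs of $\alpha$,

$$\int W_ye^\ell g\,d\mu=\Lambda(e^\ell g)+Q(\ell,g)+O(\sqrt\eta\,SM\omega(\ell)).$$

By this and (14), the expectation in (16) equals

$$\partial_xE_x\big[\Lambda(e^\ell)+\tfrac12Q(\ell,\ell)\big]_{x=a}+O(\sqrt\eta S).$$

The term $E_x\Lambda(e^\ell)$ is constant in $x$. By (4), the other term has derivative $\frac12\partial_x\operatorname{tr}(J(x)K)|_{x=a}+O(\eta S)$. Finally, $u_x(a,\mu)=-(H+O(\eta))(a-b)$. Using (15),

$$\nabla\Gamma(a)=-(H+O(\eta))(a-b)+\Pi\,[\nabla\bar J(x_0)+O(\sqrt\eta)].\tag{17}$$

Setting this to zero gives (2). □

PROOF OF THEOREM 3 (*Patience*). At $\psi=0$, Lemma 3, (12), and (5) give $V_t-V_t^{NL}\le C\sigma^2(\mu)$. Let $t\to\infty$.

For the second claim, consider the one-period value of perfect information,

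$$\Pi_\infty(\mu)=\int[u(a^*(\theta),\theta)-u(b,\theta)]\,d\mu=\tfrac12(H+O(\eta))\int(a^*-b)^2d\mu.$$

The first-order condition for $b$ reads $\int(H+O(\eta))(a^*-b)\,d\mu=0$. Hence $|\int a^*d\mu-b|\le C\eta\int|a^*-b|\,d\mu$, and

$$\Pi_\infty(\mu)=\tfrac12(H+O(\eta))\operatorname{Var}_\mu(a^*)\le C\sigma^2(\mu).$$

Clearly $\Pi\le\Pi_\infty$. Under the nonlearning plan, Lemma 1(d) gives $\sum_t\mathbf E\sigma^4(\mu_t)<\infty$. The expected loss of that plan in period $t$ relative to full information is $\mathbf E\Pi_\infty(\mu_t)$, which therefore tends to zero. So $\Pi\to\Pi_\infty$ as $\delta\to1$. Substitute in (2). □

PROOF OF THEOREM 4 (*Long Run*). Let $\psi_t(\theta)$ be the log likelihood ratio of the first $t$ observations against $\theta_0=0$. By (i), Markov's inequality, and the Borel–Cantelli lemma, $\sum_{i<t}M(y_i)\le Ct$ for all large $t$, almost surely. Then $\psi_t$ is $Ct$-Lipschitz, and $\int e^{\psi_t}d\mu_0\ge c/t$. Constants may now depend on the initial prior and on $\delta$.

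Fix a small $\eta$. By continuity, compactness, and identification, there is a $c_\eta>0$ such that

$$\int\sqrt{f(y|x,\theta)f(y|x,0)}\,dy\le e^{-2c_\eta}\qquad\text{for all }x\in X\text{ and }|\theta|\ge\eta.$$

For such $\theta$, iterated conditioning gives $\mathbf Ee^{\psi_t(\theta)/2}\le e^{-2c_\eta t}$. Thus $\psi_t(\theta)>-2c_\eta t$ has probability at most $e^{-c_\eta t}$. Apply the Borel–Cantelli lemma on a grid of mesh $1/t$, and use the Lipschitz bound between grid points. It follows that $\epsilon_t=\mu_t(|\theta|>\eta)$ decays exponentially, almost surely.

Let $\nu_t$ be $\mu_t$ conditioned on $|\theta|\le\eta$. The Lipschitz bound implies that, for large $t$, its density is at most $Ct$. So $\sigma^2(\nu_t)\ge ct^{-2}$, and Theorem 1 gives $\Pi(\nu_t)\ge ct^{-4}$.

Since rewards are bounded, $\Pi(\mu_t)=\Pi(\nu_t)+O(\epsilon_t)$, and $a=a(\mu_t)$ attains the maximum in (1) at $\nu_t$ up to $O(\epsilon_t)$. Likewise, Lemma 1(a) gives $a^{NL}(\mu_t)=a^{NL}(\nu_t)+O(\sqrt{\epsilon_t})$.

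Repeat the proof of Theorem 2 for the prior $\nu_t$ and this action $a$. For large $t$ we still have $|a-x_0|\le C\eta$, so (17) holds. The function $\Gamma$ has bounded second derivatives and is maximized at $a$ up to $O(\epsilon_t)$. Hence $\nabla\Gamma(a)=O(\sqrt{\epsilon_t})$.

Because $t^4\sqrt{\epsilon_t}\to0$, every limit point of the ratio in the theorem lies within $C\sqrt\eta$ of $H^{-1}\nabla\log J(x_0)$, and the ratio is eventually bounded. The constant here is that of Theorem 2 and does not depend on $\eta$. Let $\eta\to0$ along a sequence. □

## REFERENCES

ARAMAN, V. AND R. CALDENTEY, "Diffusion Approximations for a Class of Sequential Testing Problems," arXiv:2102.07030, 2021.

BENVENISTE, L. M. AND J. A. SCHEINKMAN, "On the Differentiability of the Value Function in Dynamic Models of Economics," *Econometrica* 47 (1979), 727–732.

BLACKWELL, D., "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics* 24 (1953), 265–272.

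———, "Discounted Dynamic Programming," *Annals of Mathematical Statistics* 36 (1965), 226–235.

BRODER, J. AND P. RUSMEVICHIENTONG, "Dynamic Pricing under a General Parametric Choice Model," *Operations Research* 60 (2012), 965–980.

CHERNOFF, H., "Locally Optimal Designs for Estimating Parameters," *Annals of Mathematical Statistics* 24 (1953), 586–602.

COHEN, S. N. AND T. TREETANTHIPLOET, "Asymptotic Randomised Control with Applications to Bandits," arXiv:2010.07252, 2022.

COSIMANO, T. F., "Optimal Experimentation and the Perturbation Method in the Neighborhood of the Augmented Linear Regulator Problem," *Journal of Economic Dynamics and Control* 32 (2008), 1857–1894.

CREANE, A., "Experimentation with Heteroskedastic Noise," *Economic Theory* 4 (1994), 275–286.

GROSSMAN, S. J., R. E. KIHLSTROM AND L. J. MIRMAN, "A Bayesian Approach to the Production of Information and Learning by Doing," *Review of Economic Studies* 44 (1977), 533–547.

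KELLER, G. AND S. RADY, "Optimal Experimentation in a Changing Environment," *Review of Economic Studies* 66 (1999), 475–507.

KRISHNAMURTHY, V., "Convex Stochastic Dominance in Bayesian Localization, Filtering and Controlled Sensing POMDPs," arXiv:1904.00287, 2019.

LEHMANN, E. L., "Comparing Location Experiments," *Annals of Statistics* 16 (1988), 521–533.

MAITRA, A., "Discounted Dynamic Programming on Compact Metric Spaces," *Sankhyā, Series A* 30 (1968), 211–216.

MIRMAN, L. J., L. SAMUELSON AND A. URBANO, "Monopoly Experimentation," *International Economic Review* 34 (1993), 549–563.

MOSCARINI, G. AND L. SMITH, "The Optimal Level of Experimentation," *Econometrica* 69 (2001), 1629–1644.

PRESCOTT, E. C., "The Multi-period Control Problem under Uncertainty," *Econometrica* 40 (1972), 1043–1058.

STONE, M., "Non-equivalent Comparisons of Experiments and Their Use for Experiments Involving Location Parameters," *Annals of Mathematical Statistics* 32 (1961), 326–332.

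TREFLER, D., "The Ignorant Monopolist: Optimal Learning with Endogenous Information," *International Economic Review* 34 (1993), 565–581.
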